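# A SHORT PROOF OF THE PROPERTIES OF DUAL-RATE WAVELET ESTIMATION

Claude

*Autonomous unpublished manuscript*

We give a short, elementary derivation of the theory of Hall and Penev's rate-switching wavelet estimator. It uses Taylor's formula, Chebyshev's inequality and one bound on a truncated second moment, which is proved in full. The results on reaching and keeping the high sampling rate turn out to need only finite error variance. The other results need amendment, as we show by counterexamples. Those for a constant rate are proved for exactly the moment orders for which they are true, and the result on returning to the low rate is proved under a frequency condition of the correct order.

**1. Introduction.** This paper concerns the algorithm of Hall and Penev (2004), henceforth HP, for recording a noisy signal at two sampling rates. The rate goes up when an empirical wavelet coefficient at a fine scale crosses a threshold, and comes down when such crossings stop. The main result of HP is that this rule switches at the right times, and that the estimator recovers frequencies almost as large as the rate in use. It is stated in seven parts, their Theorems 4.1–4.7, and we treat all seven.

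How much machinery does this result need? Under precisely what conditions does it hold? The first question has a brief answer. Taylor's formula gives the mean of each empirical coefficient. Where the signal is quiet the means are negligible, and a single bound on the noise shows that nothing crosses the threshold. The same bound gives uniform consistency, since thresholding moves each coefficient by at most the threshold. Where the signal oscillates, each fluctuation carries as many independent coefficients with large means as we please. Chebyshev's inequality then makes it very unlikely that all of them are missed. We need no normal approximation, moderate-deviation theorem or martingale inequality.

The answer to the second question differs from the published one, and five of the seven statements cannot be proved as printed. The moment assumptions in Theorems 4.1–4.3 and 4.7 of HP allow one large error to dominate a coefficient at the finest level. This may be only an interchange of $c$ and $1-c$ in their conditions. We find the exact range in which each of these theorems is valid. Theorem 4.6 of HP fails even for normal errors, and we prove it under a stronger hypothesis on the frequencies. Section 5 contains the counterexamples.

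The proofs of HP were placed in a separate report [Hall and Penev (2002)]. We have not been able to consult it and know of no other proof, so we cannot offer a step-by-step comparison. Related adaptive designs are studied by Hall, Kerkyacharian and Picard (2004) and Bull (2013). Bull, like us, controls an adaptive design through fixed ones. The formula for mean integrated squared error, and the link between tail weight and the finest usable level, go back to Hall and Patil (1995, 1996). Averkamp and Houdré (2005) treat thresholding under moment conditions by combining truncation, Kolmogorov's exponential inequality and a normal approximation. Our Lemma 4.1 uses the truncation method of Fuk and Nagaev (1971). The practice of bounding the noise in all coefficients at once, and then arguing deterministically, is familiar from Donoho, Johnstone, Kerkyacharian and Picard (1995).

## 2. Methodology.

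2.1. *Model and imputation.* The data are $Y_n=g(T_n)+\varepsilon_n$, recorded at increasing times $T_n$. The errors are independent and identically distributed, with zero mean and variance $\sigma^2\in(0,\infty)$. Sampling at rate $\rho$ means sampling at the integer multiples of $1/\rho$. There are two rates, $\rho_1\le\rho_2$, and $\rho_2/\rho_1$ is an integer. The imputed signal is $Z(t)=Y_n$ for $T_n\le t<T_{n+1}$.

2.2. *Wavelet estimator.* As in HP, $\phi$ and $\psi$ are continuous father and mother wavelets, supported in $[a,b]$ with $a<0<b$, and $\psi$ has order $r\ge1$. Thus the moments of $\psi$ of orders below $r$ vanish, and $\kappa=(r!)^{-1}\int v^r\psi(v)\,dv\neq0$. With $p_i=2^ip$, the functions

$$\phi_j(t)=p^{1/2}\phi(pt-j),\qquad \psi_{ij}(t)=p_i^{1/2}\psi(p_it-j),\qquad i\ge0,\ j\in\mathbb Z,$$

form an orthonormal basis. Let $b_j,b_{ij}$ be the coefficients of $g$, and $\hat b_j,\hat b_{ij}$ those of $Z$. The estimator is

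$$\hat g=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_j\tilde b_{ij}\psi_{ij},\qquad \tilde b_{ij}=\hat b_{ij}I(|\hat b_{ij}|\ge\delta),\tag{2.1}$$

where $\delta=C\sigma(\rho^{-1}\log\rho)^{1/2}$ and $C>0$ is fixed. The same $p$ serves at both rates. At rate $\rho_l$ the values of $q$ and $\delta$ are $q_l$ and $\delta_l$. We drop the subscript when only one rate is involved.

2.3. *Rate-switching rule.* Let $\tau_0$ be $(b-a)/p$ rounded up to a multiple of $1/\rho_1$. Choose levels $\pi_1,\pi_2$ with $p=o(\pi_1)$, $\pi_1=o(p_{q_1})$, $\rho_1=o(\pi_2)$ and $\pi_2\le p_{q_2}$. The following tests are applied for each sampling time $t$.

(R.1) At rate $\rho_1$, switch up if $|\hat b_{ij}|>\delta_1$ for some $(i,j)$ with $\pi_1\le p_i\le p_{q_1}$ and $\psi_{ij}(t)\ne0$.

(R.2) After at least $\tau_0$ time units at rate $\rho_2$, switch down if $|\hat b_{ij}|\le\delta_2$ whenever $\pi_2\le p_i\le p_{q_2}$ and $\psi_{ij}$ does not vanish identically on $[t-\tau_0,t]$.

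HP describe two matters of timing informally, and we fix them as follows. First, the coefficients tested for time $t$ are complete by time $t+\tau_0$. A resulting switch is dated $t$ and takes effect at $t+\tau_0$, where testing resumes. Second, *entering an interval at rate $\rho$* means that the algorithm is started at the left endpoint, with the earlier data taken at rate $\rho$. The waiting period in (R.2) is counted from that endpoint.

**3. Theoretical properties.** HP summarize their theory in four properties. Our Theorem 3.$k$ corresponds to their Theorem 4.$k$.

PROPERTY I. On quiet stretches the low rate is kept or regained (Theorems 3.1 and 3.6).

PROPERTY II. A fast fluctuation triggers the high rate (Theorem 3.4).

PROPERTY III. Recurring fast fluctuations sustain the high rate (Theorem 3.5).

PROPERTY IV. The high rate recovers fast fluctuations, and occasional use of it costs nothing elsewhere to first order (Theorems 3.2, 3.3 and 3.7).

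Limits are taken as the sampling rates diverge. The compact interval $\mathcal I$ is fixed. The compact interval $\mathcal J$ may vary with the rates, and both lie in a fixed bounded interval $\mathcal H$. We assume throughout that, for some $c\in(0,1)$ and each rate in use,

$$p\asymp\rho_1^{1/(2r+1)},\qquad q\to\infty,\qquad p_q=O(\rho^{1-c}).\tag{3.1}$$

Some of the results also require that

$$C>2^{1/2}\quad\text{and}\quad E|\varepsilon_n|^m<\infty\ \text{ for some } m\ge3.\tag{3.2}$$

HP take $m=6+B$ with $B>0$. We begin with a fixed signal $g_0$ that has $r$ continuous derivatives on the real line.

THEOREM 3.1. *Let $g=g_0$, and assume* (3.2) *with $mc\ge2$. Each of the following holds with probability $1-o(\rho^{1-C^2/2}+\rho^{1-mc/2})$, which tends to* 1.

(a) *At the constant rate $\rho_1$, no thresholded term contributes to $\hat g$ anywhere on $\mathcal I$. Moreover, the algorithm keeps rate $\rho_1$ throughout $\mathcal I$ if it enters at that rate.*

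(b) *At the constant rate $\rho_2$, no thresholded term with $p_i\ge C_1\rho_2^{1/(2r+1)}$ contributes anywhere on $\mathcal I$. Here $C_1>0$ is any fixed constant.*

THEOREM 3.2. *Let $g=g_0$, let the rate be constant at $\rho_1$, and assume* (3.2) *with $mc\ge4r/(2r+1)$. Then*

$$\int_{\mathcal I}E(\hat g-g)^2=\sigma^2|\mathcal I|\frac p{\rho_1}+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int_{\mathcal I}(g^{(r)})^2+o\Big(\frac p{\rho_1}+p^{-2r}\Big).$$

The formula printed in HP omits $\sigma^2$ and has $1-2^{-2r}$ in the numerator, with $\kappa$ unspecified.

THEOREM 3.3. *Let $g=g_0$, let the rate be constant at $\rho_1$, and assume* (3.2) *with $mc\ge2$. Then $\sup_{\mathcal I}|\hat g-g|=O_p\{\rho_1^{-r/(2r+1)}(\log\rho_1)^{1/2}\}$.*

Now we add fluctuations. Fix a function $\gamma$ with $r$ continuous derivatives on the real line, supported in $[-1,1]$ and satisfying $\gamma^{(r)}(0)\ne0$. In the remaining theorems

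$$g=g_0+\sum_k\gamma\{\alpha_k(\cdot-u_k)\},\tag{3.3}$$

where the intervals $\mathcal J_k=[u_k-\alpha_k^{-1},u_k+\alpha_k^{-1}]$ lie in $\mathcal J$ and do not overlap. The pairs $(u_k,\alpha_k)$ may depend on the rates. Put $\bar\alpha=\max(1,\sup_k\alpha_k)$, with $\bar\alpha=1$ if $g=g_0$. The next two theorems do not assume (3.2).

THEOREM 3.4. *Suppose $\pi_1=o(\alpha_k)$ and $\alpha_k=o(p_{q_1})$ for some $k$, which may depend on the rates. If $\mathcal J$ is entered at rate $\rho_1$, then a switch to $\rho_2$ occurs in $\mathcal J$ with probability $1-O(\rho_1^{-A})$, for every $A>0$.*

THEOREM 3.5. *Let $\mathcal A$ be a set of indices such that every subinterval of $\mathcal J$ of length $\tau_0$ contains some $\mathcal J_k$ with $k\in\mathcal A$. Suppose $\pi_2=o(\min_{\mathcal A}\alpha_k)$ and $\max_{\mathcal A}\alpha_k=o(p_{q_2})$. If $\mathcal J$ is entered at rate $\rho_2$, then that rate is kept throughout $\mathcal J$ with probability $1-O(\rho_2^{-A})$, for every $A>0$.*

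THEOREM 3.6. *Assume* (3.2) *with $mc\ge2$, and*

$$\bar\alpha^r\pi_l^{-r-1/2}=o(\delta_l),\qquad l=1,2.\tag{3.4}$$

*Suppose $\mathcal J$ is entered at rate $\rho_2$ and is long enough to contain a test of* (R.2). *Then, with probability tending to* 1, *the rate drops to $\rho_1$ at the first test and stays there for the rest of $\mathcal J$.*

THEOREM 3.7. *Let the rate be constant at $\rho_1$ or $\rho_2$. Assume* (3.2) *with $mc\ge1$, and $\bar\alpha=o(p_q)$. Then $\sup_{\mathcal J}|\hat g-g|\to0$ in probability.*

Where HP relate $m$ to $c$, they ask that $B>C^2/(1-c)$. If this is read as $B>C^2/c$, then $mc>C^2>2$. All our conditions on $mc$ then hold, and the exceptional probability in Theorem 3.1 is $o(\rho^{1-C^2/2})$. Section 5.1 shows that none of the lower bounds on $mc$ in Theorems 3.1–3.3 and 3.7 can be reduced. Condition (3.4) replaces HP's requirement $\max_{\mathcal A}\alpha_k=o\{\min(\pi_1,\pi_2)\}$, which Section 5.2 shows to be insufficient.

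Finally, suppose the high rate is used for a fraction $\Pi$ of the time, so that the average rate is $\nu=(1-\Pi)\rho_1+\Pi\rho_2$. If $\Pi\rho_2=o(\nu)$, then $\rho_1\sim\nu$. The error in Theorem 3.2 is then the same, to first order, as for constant sampling at rate $\nu$. Together with Theorem 3.7, this gives Property IV.

## 4. Proofs.

4.1. *Preliminaries.* We write $K$ for positive constants that do not depend on the rates or on any index. Inequalities are asserted for all sufficiently large rates.

Attach an independent error to every multiple of $1/\rho_2$, and let the algorithm see those at the times it samples. This does not change the law of the data. A run of the algorithm then has the same data as a prescribed schedule until the first decision that departs from that schedule. It therefore suffices to evaluate the tests on nonrandom schedules. The three lemmas below concern any nonrandom design whose gaps are at most $1/\rho$.

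Since $p_q\le\rho$, the coefficient $\hat b_{ij}$ with $i\le q$ uses only observations taken in

$$S_{ij}=[(j+a-1)/p_i,\ (j+b)/p_i].$$

Likewise $\hat b_j$ uses only those in $S_{0j}$. Let $\Lambda$ be the set of functions $\phi_j$ and $\psi_{ij}$, $i\le q$, whose intervals meet $\mathcal H$. It has at most $Kp_q$ members. By (3.1), $q=O(\log\rho)$ and $p_q^{1/2}\delta\to0$.

Suppose $g$ has $r$ continuous derivatives on $S_{ij}$, and let $\omega_{ij}$ be the oscillation of $g^{(r)}$ there. Taylor's formula, applied to $b_{ij}=p_i^{-1/2}\int g\{(j+v)/p_i\}\psi(v)\,dv$, gives for every $i\ge0$

$$b_{ij}=p_i^{-r-1/2}\{\kappa g^{(r)}(j/p_i)+O(\omega_{ij})\}.\tag{4.1}$$

Imputation shifts the argument of $g$ by at most $1/\rho$, so for $i\le q$

$$|E\hat b_{ij}-b_{ij}|\le K\rho^{-1}p_i^{-1/2}\sup_{S_{ij}}|g'|.\tag{4.2}$$

The same bound with $i=0$ holds for $\hat b_j$. Because the fluctuations do not overlap, $|g'|\le K\bar\alpha$ and $|g^{(r)}|\le K\bar\alpha^r$ on bounded sets.

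For $f\in\Lambda$, the noise in the corresponding coefficient is $e_f=\sum_nw_n\varepsilon_n$, where $w_n=\int_{T_n}^{T_{n+1}}f$. The Cauchy–Schwarz inequality and the bound $|f|\le Kp_q^{1/2}$ give

$$\sum_nw_n^2\le1/\rho,\qquad\max_n|w_n|\le Kp_q^{1/2}/\rho.\tag{4.3}$$

Put $e^*=\max_{f\in\Lambda}|e_f|$.

4.2. *The noise.*

LEMMA 4.1. *Suppose $E|\varepsilon_n|^m<\infty$ with $m\ge3$. Fix $D>0$, let $x=x(\rho)\ge D\sigma(\rho^{-1}\log\rho)^{1/2}$, and put $h=p_q^{1/2}/(\rho x)$. Then*

$$P(e^*>x)\le x^{-2}\sum_{f\in\Lambda}E\{e_f^2I(|e_f|>x)\}=O(p_q\rho^{-D^2/2})+o(\rho h^m).$$

PROOF. The inequality is Markov's. Fix $f$ and write

$$X_n=w_n\varepsilon_n/x,\qquad U=\sum_nX_n,\qquad L=D^2\log\rho,\qquad\eta=c/(4D^2).$$

By (3.1) and (4.3), we have $h\le K\rho^{-c/2}$, $\sum EX_n^2\le1/L$ and $\sum E|X_n|^3\le Kh$. Let $G$ be the event that $|X_n|\le\eta$ for all $n$.

Since $e^{L\eta}=\rho^{c/4}$ and $1+z+z^2/2>0$, every real $z$ satisfies

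$$e^zI(|z|\le L\eta)\le1+z+\tfrac12z^2+\rho^{c/4}|z|^3.$$

Put $z=\pm LX_n$, take expectations and multiply over $n$. This gives

$$E(e^{\pm LU}I_G)\le\exp(\tfrac12L+KL^3\rho^{-c/4})\le2e^{L/2}.$$

For $u\ge1$ and $L\ge2$ we have $u^2\le e^{L(u-1)}$. Hence

$$E\{U^2I(|U|>1)I_G\}\le4e^{-L/2}=4\rho^{-D^2/2}.$$

To treat the complement of $G$, note that $U-X_n$ is independent of $X_n$, with zero mean and variance at most 1. Therefore

$$E(U^2I_{G^c})\le\sum_nE\{(X_n^2+1)I(|X_n|>\eta)\}\le K\sum_n|w_n/x|^m\,E\{|\varepsilon_1|^mI(Kh|\varepsilon_1|>\eta)\}.$$

The last expectation tends to zero and does not depend on $f$. By (4.3), $\sum_n|w_n/x|^m\le Kh^{m-2}/(\rho x^2)=K\rho h^m/p_q$. Add the two bounds and sum over $f\in\Lambda$. $\square$

4.3. *Quiet signals.*

LEMMA 4.2. *Assume* (3.2), *and let $\pi=\pi(\rho)$ satisfy $\bar\alpha^r\pi^{-r-1/2}=o(\delta)$. Then*

$$\sum_{\psi_{ij}\in\Lambda,\ p_i\ge\pi}E\tilde b_{ij}^2=o(\rho^{-C^2/2}+\rho^{-mc/2}).$$

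*The probability that any of these $\tilde b_{ij}$ is nonzero is $o(\rho^{1-C^2/2}+\rho^{1-mc/2})$.*

PROOF. For $\pi\le p_i\le p_q$ the hypothesis gives $(\bar\alpha/p_i)^r=o(p_q^{1/2}\delta)$, so $\bar\alpha\le p_i$. By (4.1) and (4.2), uniformly over the sum,

$$|E\hat b_{ij}|\le K\bar\alpha^r\pi^{-r-1/2}+Kp_q^{1/2}/\rho=o(\delta).$$

Take $D=(C^2-c)^{1/2}$ and $x=D\delta/C$, a fixed fraction of $\delta$. Then $|\tilde b_{ij}|\le2|e_f|I(|e_f|>x)$ for $f=\psi_{ij}$. Here $x^2\asymp\rho^{-1}\log\rho$ and $h^2\le K\rho^{-c}/\log\rho$. Lemma 4.1 therefore bounds the sum by

$$O(\rho^{-C^2/2-c/2}\log\rho)+o(\rho^{-mc/2}).$$

The last assertion follows from Markov's inequality, since a nonzero $\tilde b_{ij}^2$ is at least $\delta^2\ge1/\rho$. $\square$

PROOF OF THEOREM 3.1. Apply Lemma 4.2 with $\bar\alpha=1$, taking $\pi=p$ in (a) and $\pi=C_1\rho_2^{1/(2r+1)}$ in (b). In both cases $\pi^{-r-1/2}\asymp\rho^{-1/2}=o(\delta)$. In (a) the lemma also covers every coefficient tested by (R.1). $\square$

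PROOF OF THEOREM 3.6. The time $t_*$ of the first test is nonrandom. Lemma 4.2, for the constant rate $\rho_2$ and $\pi=\pi_2$, shows that (R.2) calls for a switch at $t_*$ with probability tending to 1. Now consider the schedule with rate $\rho_2$ up to $t_*+\tau_0$ and rate $\rho_1$ afterward. Its gaps are at most $1/\rho_1$. Lemma 4.2, with $\rho=\rho_1$ and $\pi=\pi_1$, shows that with probability tending to 1 no test of (R.1) in $\mathcal J$ calls for a departure from it. $\square$

4.4. *Accuracy of the estimator.* For $0\le s\le q$, let $\hat g_{[s]}$ denote (2.1) with only the levels $i<s$ retained. We claim that

$$\sup_{\mathcal H}|\hat g_{[s]}-g|\le K\{p_s^{1/2}(\delta+e^*)+(s+1)\bar\alpha/\rho+(\bar\alpha/p_s)^r\}.\tag{4.4}$$

For $i<s$, (4.2) gives $|\tilde b_{ij}-b_{ij}|\le\delta+e^*+K\bar\alpha\rho^{-1}p_i^{-1/2}$, and likewise for $|\hat b_j-b_j|$. For $i\ge s$, (4.1) gives $|b_{ij}|\le K\bar\alpha^rp_i^{-r-1/2}$. Multiply these bounds by $\sum_j|\psi_{ij}|\le Kp_i^{1/2}$, or by $\sum_j|\phi_j|\le Kp^{1/2}$, and sum over the levels to obtain (4.4). The bound on $b_{ij}$ also shows that the wavelet series of $g$ converges locally uniformly, so that it represents $g$ at every point.

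PROOF OF THEOREM 3.7. Take $s=q$ in (4.4). The nonrandom terms tend to zero. For fixed $\zeta>0$, Lemma 4.1 with $D=2$ and $x=\zeta p_q^{-1/2}$ gives

$$P(p_q^{1/2}e^*>\zeta)=O(\rho^{-1})+o(\rho^{1-mc})\to0.\qquad\square$$

PROOF OF THEOREM 3.3. With probability tending to 1, we have $\hat g=\hat g_{[0]}$ on $\mathcal I$ by Theorem 3.1, and $e^*\le\delta$ by Lemma 4.1 with $D=C$. Then (4.4) bounds the error by $K(p^{1/2}\delta+\rho^{-1}+p^{-r})$, which has the required order. $\square$

PROOF OF THEOREM 3.2. By orthonormality, $\int_{\mathcal I}(\hat g-g)^2$ lies between two sums of squared coefficients of $\hat g-g$. The smaller is over basis functions whose intervals $S_{ij}$ lie in $\mathcal I$, and the larger is over those whose intervals meet $\mathcal I$. The following calculation applies to both.

There are $\{1+o(1)\}p|\mathcal I|$ father terms. For each of them, the mean value theorem shows that $\rho\sum w_n^2$ is a Riemann sum of mesh $p/\rho$ for $\int\phi^2=1$. With (4.2), this gives $E(\hat b_j-b_j)^2\sim\sigma^2/\rho$ uniformly in $j$, and hence the first term of the formula.

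The mother coefficients are $\tilde b_{ij}I(i<q)-b_{ij}$. By (4.1) and the uniform continuity of $g^{(r)}$ on bounded sets,

$$\sum_jb_{ij}^2=p_i^{-2r}\Big\{\kappa^2\int_{\mathcal I}(g^{(r)})^2+o(1)\Big\}$$

uniformly in $i\ge0$. Summing over $i$ gives the second term. Lemma 4.2 with $\pi=p$ shows that $\sum_{i<q}\sum_jE\tilde b_{ij}^2=o(\rho^{-2r/(2r+1)})=o(p^{-2r})$. By the Cauchy–Schwarz inequality, the cross terms are also $o(p^{-2r})$. $\square$

4.5. *Fast fluctuations.* Only finite variance is used here.

LEMMA 4.3. *Fix an integer $N\ge1$, and suppose $p=o(\alpha_k)$ and $\alpha_k=o(p_q)$. With probability $1-O(\rho^{-cN})$, there is a pair $(i,j)$ such that*

$$\alpha_k\le p_i\le p_q,\qquad S_{ij}\subset\mathcal J_k,\qquad|\hat b_{ij}|>\delta.$$

*The bound is uniform over any set of $k$ on which the hypotheses hold uniformly.*

PROOF. Write $\alpha=\alpha_k$ and $u=u_k$. Fix an integer $d>b-a+1$, and let $M>(N+2)d$ be a constant. Choose $i$ with $M\alpha\le p_i<2M\alpha$. The hypotheses ensure that $0\le i\le q$. Consider the $N$ indices

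$$j=\lfloor p_iu\rfloor+d,\ \ldots,\ \lfloor p_iu\rfloor+Nd.$$

Their intervals $S_{ij}$ are disjoint, so the corresponding $\hat b_{ij}$ are independent. The intervals lie within $(N+2)d/(M\alpha)$ of $u$, and hence inside $\mathcal J_k$. On them, $|g'|\le K\alpha$ and

$$\alpha^{-r}g^{(r)}=\gamma^{(r)}\{\alpha(\cdot-u)\}+O(\alpha^{-r}).$$

The right-hand side is as close as we wish to $\gamma^{(r)}(0)$ once $M$ and $\alpha$ are large. We can therefore fix $M$ so that (4.1) gives

$$|b_{ij}|\ge\tfrac12|\kappa\gamma^{(r)}(0)|(2M)^{-r}p_i^{-1/2}.$$

Both $\delta$ and the error in (4.2) are $o(p_i^{-1/2})$. Hence $|E\hat b_{ij}|-\delta\ge K^{-1}p_q^{-1/2}$, and Chebyshev's inequality with (4.3) yields $P(|\hat b_{ij}|\le\delta)\le Kp_q/\rho\le K\rho^{-c}$. By independence, all $N$ coefficients fail to exceed $\delta$ with probability $O(\rho^{-cN})$. $\square$

PROOF OF THEOREM 3.4. Apply Lemma 4.3 at the constant rate $\rho_1$, with $cN\ge A$. The pair it supplies has $\pi_1\le p_i\le p_{q_1}$. By continuity, $\psi_{ij}$ is nonzero on an interval of length at least $1/(Kp_{q_1})>1/\rho_1$, and hence at some sampling time $t\in\mathcal J$. Unless a switch has already occurred in $\mathcal J$, (R.1) produces one at $t$. $\square$

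PROOF OF THEOREM 3.5. The intervals $\mathcal J_k$, $k\in\mathcal A$, do not overlap and have length at least $1/\rho_2$, so there are at most $K\rho_2$ of them. Apply Lemma 4.3 to each, at the constant rate $\rho_2$ and with $cN\ge A+1$. With probability $1-O(\rho_2^{-A})$, each of them contains the support of some $\psi_{ij}$ with $\pi_2\le p_i\le p_{q_2}$ and $|\hat b_{ij}|>\delta_2$. Every window $[t-\tau_0,t]$ tested in $\mathcal J$ contains one of these intervals, so (R.2) never calls for a switch. $\square$

## 5. Counterexamples.

5.1. *Heavy-tailed errors.* Let $m>6$ and $mc<2$, so that $c<1/3$. Sample at a constant rate with $p_q\asymp\rho^{1-c}$. Take symmetric errors with $P(|\varepsilon_n|>z)=z^{-\beta}$ for $z\ge1$, where $\beta>m$. Let $g$ vanish on a fixed subinterval of $\mathcal I$ or $\mathcal J$. Inside it, choose a number of order $p_q$ of disjoint intervals $S_{q-1,j}$. For $x\ge\delta$, let $V(x)$ count those with $|\hat b_{q-1,j}|>x$.

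By continuity of $\psi$, each of these coefficients has at least $\rho/(Kp_q)$ weights of absolute value at least $p_q^{1/2}/(K\rho)$. By symmetry, $|\sum w_n\varepsilon_n|\ge\max|w_n\varepsilon_n|$ with probability at least $1/2$, conditionally on the values $|\varepsilon_n|$. With $h$ as in Lemma 4.1, independence gives

$$EV(x)\ge K^{-1}\min(p_q,\rho h^\beta),\qquad P\{V(x)=0\}\le e^{-EV(x)}.$$

If $V(x)>0$, then $\sup|\hat g|\ge K^{-1}p_q^{1/2}x$ on the subinterval, because $\int\hat g\psi_{q-1,j}=\tilde b_{q-1,j}$. There are three consequences.

(i) Choose $\beta c<2$. Then $P\{V(\delta)>0\}\to1$. A term at level $q-1$ enters the estimator, and the uniform error is at least $K^{-1}\rho^{-1/6}$. The conclusions of Theorems 3.1 and 3.3 fail.

(ii) If $mc<4r/(2r+1)$, choose $\beta c<4r/(2r+1)$. By Bessel's inequality the mean integrated squared error is at least $\delta^2EV(\delta)$, which is of larger order than $\rho^{-2r/(2r+1)}$. The conclusion of Theorem 3.2 fails.

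(iii) If $mc<1$, choose $\beta c<1$. Then $P\{V(p_q^{-1/2})>0\}\to1$, and the conclusion of Theorem 3.7 fails.

For example, $C=2$, $c=1/20$, $B=5$ and $\beta=12$ satisfy the conditions printed in HP and fall under all three cases.

5.2. *Fluctuations just below the tested levels.* Take normal errors, $C=2$, $g_0=0$ and $c=1/3$. For integer $\rho_1$, let

$$\rho_2=\rho_1^3,\qquad p_{q_l}\asymp\rho_l^{2/3},\qquad\pi_l=\rho_l^{1/2}.$$

Fill $\mathcal J=[0,1]$ with adjacent fluctuations of common frequency $\alpha=\pi_1/\log\rho_1$. The hypotheses of Theorem 4.6 of HP hold, with every fluctuation included in $\mathcal A$. Condition (3.4) holds for $l=2$, so the rate drops at the first test with probability tending to 1.

Now take a fluctuation whose centre $u_k$ is nearest to $1/2$. Choose $\pi_1\le p_i<2\pi_1$ and $j=\lfloor p_iu_k\rfloor$. The interval $S_{ij}$ lies within $o(1/\alpha)$ of $u_k$, so (4.1) gives

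$$|b_{ij}|\asymp\alpha^r\pi_1^{-r-1/2}=\rho_1^{-1/4}(\log\rho_1)^{-r}.$$

This is of larger order than $\delta_1$, whereas $\hat b_{ij}-b_{ij}=O_p(\rho_1^{-1/2})$ at rate $\rho_1$. With probability tending to 1, (R.1) therefore restores the high rate within $\mathcal J$, contrary to the printed theorem.

More generally, the same calculation shows that a fluctuation with $\alpha\to\infty$ and $\alpha=o(\pi_l)$ has a coefficient of exact order $\alpha^r\pi_l^{-r-1/2}$ at the lowest tested level. This is the quantity that (3.4) compares with the threshold.

## REFERENCES

AVERKAMP, R. and HOUDRÉ, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: Functionality. *Ann. Statist.* **33** 2164–2193.

BULL, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.* **41** 41–62.

DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1995). Wavelet shrinkage: Asymptopia? (With discussion.) *J. Roy. Statist. Soc. Ser. B* **57** 301–369.

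FUK, D. KH. and NAGAEV, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

HALL, P., KERKYACHARIAN, G. and PICARD, D. (2004). Convergence properties of wavelet estimators with multiple sampling rates. *Statist. Sinica* **14**, no. 2.

HALL, P. and PATIL, P. (1995). Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.* **23** 905–928.

HALL, P. and PATIL, P. (1996). On the choice of smoothing parameter, threshold and truncation in nonparametric regression by non-linear wavelet methods. *J. Roy. Statist. Soc. Ser. B* **58** 361–377.

HALL, P. and PENEV, S. (2002). Wavelet-based estimation with multiple sampling rates. Longer version, as cited in Hall and Penev (2004).

HALL, P. and PENEV, S. (2004). Wavelet-based estimation with multiple sampling rates. *Ann. Statist.* **32** 1933–1956.
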